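# Sharp Fairness Audits When Proxy Values Outnumber the Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** When protected class is recorded only in an auxiliary dataset, the disparities of a decision rule are partially identified, and their sharp identified set is known. That set describes infinite data. Informative proxies take so many values that most are seen once or never, and it has not been known what an auditor can conclude in this regime. We construct one confidence region, computable by linear programming, that covers the identified set for every population and any number of classes. For datasets of comparable size we prove that it is optimal at each individual population. Up to a uniformly vanishing tolerance, none of its points can be excluded by any valid audit that treats proxy labels symmetrically and has a constant fraction of the data, even an audit designed for that population. For proxy cells of equal size we compute the exact limit of valid inference, a hierarchy of moment problems indexed by the two sample sizes. With $K$ cells, a disparity can become certifiable at about $K^{2/3}$ records, long before class or outcome can be predicted. A companion theorem treats a fully known census.

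## 1. Introduction

Lenders and health plans are often asked whether their decisions fall unevenly on racial groups, although their files do not record race. The usual remedy combines the file with an auxiliary source that relates race to proxies such as surname and neighborhood (Elliott et al. 2009). Kallus, Mao and Zhou (2022) showed that the two sources determine only a set of disparities, and they described this set exactly. It is *sharp*: an auditor who knew both distributions could exclude none of its points.

Narrowing the set calls for detailed proxies, which creates a second obstacle:

> ***most values of a detailed proxy appear in the data once or not at all.***

The confidence intervals of Kallus et al. concern two classes. They require a margin condition and accurate estimates of the conditional probabilities given the proxy. For more classes, those authors prove consistency with a fixed finite proxy and leave confidence regions open. Yet their own case studies divide 14,903 loans by county, and fewer than 2,500 patients per dataset by genotype and medication.

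This paper studies the finite-sample version of their question. Given the records actually available, which disparities can a valid audit exclude, and can a single procedure exclude all of them?

**Practical implications.** Our region is valid without any model for the conditional probabilities. When it is wide, the optimality theorem attributes the width to the data rather than the method. Moreover, a proxy that is useless for prediction at the available sample size may still establish a disparity through its rare repeated values.

### 1.1. Contributions

- **Problem formulation.** We define the *irrefutable set*, the finite-sample counterpart of the identified set.
- **Instance optimality.** One region contains the identified set and is contained in the irrefutable set at a constant fraction of the sample size (Theorem 1). The constants do not depend on the number or sizes of the proxy cells.
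- **Closed-form limits.** For equal cells we find the optimal limiting region at every noncritical pair of polynomial sample sizes below the number of cells (Theorem 2).
- **Known census.** For an arbitrary census we give a locally minimax audit. It uses an explicit number of outcome moments for each cell size (Theorem 3).

## 2. Problem Setup

The protected class $A\in\mathcal A$ and the outcome $O\in\mathcal O$ take finitely many values. Typically $O=(\hat Y,Y)$ consists of a decision and a true outcome. The proxy $Z$ takes values in a countably infinite set of *cells*. The joint law $P$ is unrestricted.

**Assumption 1.** The primary dataset consists of $n_{\rm pri}$ i.i.d. draws of $(O,Z)$. The auxiliary dataset, independent of it, consists of $n_{\rm aux}$ i.i.d. draws of $(A,Z)$.

Put $n=n_{\rm pri}+n_{\rm aux}$, $\rho=n/\min(n_{\rm pri},n_{\rm aux})$ and $D=|\mathcal A|+|\mathcal O|$. Fix $\beta\in(0,1/2)$. Unless stated otherwise, constants $c,C,n_0$ depend only on $D$ and $\beta$. For vectors and arrays, $|\cdot|$ and $\operatorname{dist}$ refer to the $\ell_1$ norm. We use multi-index notation, with $0\in\mathbb N$, and $(x)_\alpha$ denotes a falling factorial.

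### 2.1. Tables and disparity measures

A *table* is an array $y\in\mathbb R_+^{\mathcal A\times\mathcal O}$. Its row and column sums form its *margin* $\bar y\in\mathbb R_+^D$. Let $\mathcal U$ be the cone of margins, and let $\Pi(u)$ be the set of tables with margin $u$.

Cell $z$ has table $P_z=P(A=\cdot,O=\cdot,Z=z)$, mass $\pi_z=|P_z|$ and margin $u_z$. Cells of mass zero are ignored. The law of $(A,O)$ and its identified set are
$$T(P)=\sum_zP_z,\qquad \mathcal T(P)=\sum_z\Pi(u_z),$$
where the second sum is a Minkowski sum. Demographic disparity and the disparities in true positive rate, true negative rate and predictive values are all differences of conditional probabilities computed from $T(P)$. Their sharp sets are the images of $\mathcal T(P)$, so we work with tables throughout.

The following rounding argument is from Altschuler et al. (2017).

**Lemma 1.** For every table $y$ and $u\in\mathcal U$ there is $y'\in\Pi(u)$ with $|y-y'|\le2|\bar y-u|$.

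*Proof.* Scale down the rows that exceed their targets, removing mass $e_1$. Do the same for the columns, removing $e_2$. Then add the rank-one table whose margin is the remaining deficit. The total change is at most $(2e_1+|u|/2-|y|)+2e_2$. The bracket equals the initial error in the row sums, and $e_2$ is at most the initial error in the column sums. ∎

### 2.2. Audits

The *count vector* of a cell lists its auxiliary records by class and its primary records by outcome. The *profile* of the data gives, for each $x\in\mathbb N^D\setminus\{0\}$, the number of cells with count vector $x$.

An *audit* is a possibly randomized map from the data to a set $\mathcal C$ of probability tables. It is *valid* if $\Pr_P(T(P)\in\mathcal C)\ge1-\beta$ for every $P$. It is *label-blind* if it uses the data only through the profile, so that the names of cells play no role.

**Definition 1.** For $m=(m_{\rm pri},m_{\rm aux})$, the *irrefutable set* $\mathcal I_m^\varepsilon(P)$ consists of the probability tables $t$ such that every valid label-blind audit with sample sizes $m$ satisfies
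$$\Pr_P\big(\operatorname{dist}(t,\mathcal C)\le\varepsilon\big)\ge1-2\beta .$$

The competing audit may be tailored to both $P$ and $t$. Some symmetry requirement is needed, since otherwise it could hard-code which cells of $P$ favor which class. Section 5 allows side information about cells, and Section 7 replaces symmetry by a local minimax criterion.

## 3. Related Literature

**Inference on covariate-assisted bounds.** Ji et al. (2023) fit dual variables on one fold and evaluate them on another. Their bounds remain valid under misspecification and are sharp when the fit is accurate. Section 6 shows that methods of this form can need polynomially more records than necessary. Lee and Barber (2021) show that repeated covariate values govern distribution-free inference in regression.

**Large alphabets.** Linear programs on profiles go back to Efron and Thisted (1976) and Valiant and Valiant (2011). A binary Fréchet bound is an affine function of an $\ell_1$ distance, whose worst-case estimation over $K$ cells takes order $K/\log K$ samples (Jiao et al. 2018). Our deconvolution step uses the polynomial approximation method of this literature (Wu and Yang 2016). Lower bounds by moment matching appear in Raskhodnikova et al. (2009) and P. Valiant (2011), and from the latter we take the idea of applying Roos's Poisson approximation to profiles. That small cells reveal only a few moments of their rates is central to Tian et al. (2017) and Hernández (2026).

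**Instance optimality.** Valiant and Valiant (2016) learn a distribution as well as any label-blind learner, up to a vanishing additive error. Their task carries no coverage requirement. For testing, Blanc et al. (2025) compete with instance-tailored tests of uniformity at a polylogarithmic cost in sample size. For exact equality of two distributions, a polynomial cost is unavoidable (Acharya et al. 2011, 2012). We allow a vanishing tolerance and obtain a constant cost for an entire confidence region. To our knowledge, no earlier region for data combination has such a guarantee.

## 4. Irrefutability of Disparities with Finite Datasets

To show that a table is irrefutable, we construct a population that is compatible with it and is hard to distinguish from $P$.

A *population* is a countable family $u=(u_z)$ in $\mathcal U$ with $\sum_z|u_z|<\infty$. We write $\mathcal T(u)=\sum_z\Pi(u_z)$, which is compact and convex.

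Given rates $k_{\rm pri},k_{\rm aux}>0$ with sum $k$, let $\lambda(u)$ multiply the class coordinates of a margin $u$ by $k_{\rm aux}$ and its outcome coordinates by $k_{\rm pri}$. A cell of mass $\pi$ has $|\lambda|=k\pi$. In a *Poisson sample* at these rates, all counts are independent Poisson variables with means $\lambda(u_z)$.

For a measure $\nu$ on $\mathcal U\setminus\{0\}$ with $\int|u|\,d\nu<\infty$, the expected profile is
$$F_x(\nu)=\int \operatorname{Poi}(x;\lambda(u))\,d\nu(u),\qquad \operatorname{Poi}(x;\lambda)=e^{-|\lambda|}\lambda^x/x!,\qquad x\neq0 .$$
For a set $S$ of cells, write $\nu_0=\sum_{z\notin S}\delta_{u_z}$.

**Lemma 2 (Cell exchange).** Let $0<\theta\le1/(4D)$ and $w(u)=e^{-(1-\theta)|\lambda(u)|}$. Form a random population $u^*$ from $P$ as follows. Delete each cell $z\notin S$ independently with probability $w(u_z)$, and add the points of an independent Poisson process with intensity $w\nu$. At rates $(\theta k_{\rm pri},\theta k_{\rm aux})$, the profile law under $P$ and the profile law averaged over $u^*$ differ in total variation by at most
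$$20\sqrt{D\theta}+\Big(\sum_{x\ne0}\theta^{|x|}\big(\sqrt{F_x(\nu)}-\sqrt{F_x(\nu_0)}\big)^2\Big)^{1/2}.$$

The proof is in Appendix A.1. No assumption on cell sizes is made. Data determine each $\sqrt{F_x}$ up to an error of order one, and the weights $\theta^{|x|}$ make all these errors summable. This is why a constant loss in sample size suffices.

**Lemma 3.** Let $t$ be a probability table and $u^*$ a random population. Suppose that:

(a) $\operatorname{dist}(t,\mathcal T(u^*))\le\varepsilon/2$ with probability at least $1-\beta/4$;

(b) at some rates $j_i\ge\max(2m_i,32/\beta)$, $i\in\{\rm pri,aux\}$, the profile laws under $P$ and $u^*$ differ in total variation by at most $\beta/2$.

Then $t\in\mathcal I^\varepsilon_m(P)$.

*Proof.* The case $\varepsilon\ge2$ is trivial. Fix a valid label-blind audit. Let $E$ be the event that the Poisson sample has at least $m_i$ records of each kind, and that the audit, run on random subsamples of these sizes, is farther than $\varepsilon$ from $t$. The conditional probability of $E$ depends only on the profile.

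If $t^*\in\mathcal T(u^*)$ is within $\varepsilon/2$ of $t$, then $t^*/|t^*|$ is within $\varepsilon$ of $t$. It is the table of a joint law whose margins are the normalized $u^*$, and the subsamples are i.i.d. from that law. Validity gives $\Pr(E\mid u^*)\le\beta$ for such $u^*$. Hence $\Pr_P(E)\le\beta+\beta/4+\beta/2$. By Chebyshev's inequality, the sample under $P$ is too small with probability at most $\beta/4$. Adding this proves the claim. ∎

## 5. An Instance-Optimal Audit

Set
$$k_i=n_i/3,\qquad k=n/3,\qquad L=\lceil\log k\rceil,\qquad b_x^2=(4/\beta)(|x|+1)^{D+1}.$$
Let $M=\lceil3k^2\rceil$. The grid $\mathcal G$ consists of the tables $\pi v$, where $\pi$ is one of the first $M$ positive multiples of $4L/(kM)$ and $v$ ranges over a $(1/M)$-net of the probability tables.

**Algorithm 1.**

1. Draw two independent Poisson samples at rates $(k_{\rm pri},k_{\rm aux})$ from disjoint parts of the data. If the records run out, return all probability tables.
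2. Let $S$ be the set of cells with more than $L$ records in the first sample.
3. Let $X_z$ be the count vectors in the second sample. Set
$$\hat u_z=\lambda^{-1}(X_z),\qquad \Phi_x=\#\{z\notin S:X_z=x\},\qquad \eta=(4/\beta)\sqrt{2D\rho|S|/k}.$$
4. Return the set $\hat{\mathcal T}$ of probability tables $t$ for which there are tables $(y_z)_{z\in S}$ and weights $g_y\ge0$, $y\in\mathcal G$, such that, with $\nu=\sum_yg_y\delta_{\bar y}$,
$$\Big|t-\sum_{z\in S}y_z-\sum_yg_yy\Big|\le\frac1k,\qquad \sum_{z\in S}|\bar y_z-\hat u_z|\le\eta,\qquad\sum_yg_y|y|\le1,$$
$$\big|\sqrt{F_x(\nu)}-\sqrt{\Phi_x}\big|\le2b_x\qquad(1\le|x|\le9L).$$

The last line places each linear function $F_x(\nu)$ in an interval. Thus $\hat{\mathcal T}$ is a polytope, and its support function is a linear program of size $n^{O(|\mathcal A||\mathcal O|)}$.

**Theorem 1.** There are constants $c,C,n_0>0$, depending only on $D$ and $\beta$, with the following property. Suppose $\min(n_{\rm pri},n_{\rm aux})\ge n_0$, and put
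$$m=(\lfloor cn_{\rm pri}\rfloor,\lfloor cn_{\rm aux}\rfloor),\qquad \varepsilon_n=\frac{C\rho}{\sqrt{\log n}}.$$
Then, for every $P$,
$$\Pr_P\Big(\mathcal T(P)\subseteq\hat{\mathcal T}\subseteq\mathcal I_m^{\varepsilon_n}(P)\Big)\ge1-\beta .$$

The proof, in Appendix A.3, splits a feasible measure as $\nu=w\nu+(1-w)\nu$. By Lemma 2, the first part can be inserted into $P$ without detection. The constraints force the second part to be close to the corresponding part of $P$.

**Corollary 1.** Let $\delta(t)$ be any vector of pairwise disparities from Section 2.1. On the event of Theorem 1, $\delta(\hat{\mathcal T})$ contains the sharp identified set of $\delta$. Suppose moreover that $t\in\hat{\mathcal T}$ gives each conditioning event probability at least $\tau>\varepsilon_n$. Then every valid label-blind confidence region for $\delta$ with sample sizes $m$ comes within sup-norm distance $2\varepsilon_n/\tau$ of $\delta(t)$, with $P$-probability at least $1-2\beta$.

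*Proof.* The preimage of the competing region, together with the tables where $\delta$ is undefined, is a valid audit. Moving $t$ by $\varepsilon<\tau$ moves each conditional probability by at most $\varepsilon/\tau$. ∎

No convex hull of the disparities is taken, so the corollary applies directly to the nonconvex sets that arise with several classes.

**Side information.** Suppose the cells belong to $B$ known strata, such as regions or bins of a pretrained score, each with infinitely many available labels. Append the stratum to both $A$ and $O$, and use a grid of tables supported on single strata. Every cell of $u^*$ comes from $P$ or from the grid, so it also lies in one stratum. The same proof therefore gives Theorem 1 against competitors that see the strata, with constants depending on $B$.

## 6. Closed-form Limits for Cells of Equal Size

Let $q_z$ and $p_z$ denote the laws of $A$ and $O$ given $Z=z$. Fix a finitely supported law $G$ of pairs $(q,p)$ with rational weights. For $K$ a multiple of their common denominator, let $P_K$ have $K$ cells of mass $1/K$ whose pairs $(q_z,p_z)$ have empirical law $G$. The auditor is not told that the population has this form.

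Take $n_i=\lfloor K^{\gamma_i}\rfloor$ with $0<\gamma_i<1$. Assume that no $(i,j)\in\mathbb N^2$ satisfies $i(1-\gamma_{\rm aux})+j(1-\gamma_{\rm pri})=1$. Define
$$\Lambda=\begin{cases}\{(i,j):i(1-\gamma_{\rm aux})+j(1-\gamma_{\rm pri})<1\},&\max(\gamma_{\rm aux},\gamma_{\rm pri})>2/3,\\ \{(i,j):i+j\le1\},&\text{otherwise.}\end{cases}$$
Let $\mathcal T^\Lambda(G)$ be the set of means $\mathbb EV$ of random probability tables whose margins $(q,p)$ satisfy
$$\mathbb E\big[q^\alpha p^{\alpha'}\big]=\int q^\alpha p^{\alpha'}\,dG\qquad\text{whenever }(|\alpha|,|\alpha'|)\in\Lambda .$$

**Theorem 2.** For every $\varepsilon>0$ and all large $K$:

(i) $\mathcal T^\Lambda(G)\subseteq\mathcal I^\varepsilon_{(n_{\rm pri},n_{\rm aux})}(P_K)$;

(ii) with probability at least $1-\beta$, every point of $\hat{\mathcal T}$ is within $\varepsilon$ of $\mathcal T^\Lambda(G)$.

Here the competitor has the same sample sizes as Algorithm 1. Below the exponent $2/3$, the limit is the Fréchet set that ignores the proxy. Repeated proxy values already appear at the exponent $1/2$, but until triples appear they could all come from a negligible share of the population.

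**Example.** Let class and decision be binary. In half the cells, class $a$ and approval each have probability $0.9$. In the other half, each has probability $0.1$. Demographic disparity equals $4t_{a1}-1$. With $K^\gamma$ records in each dataset, the optimal limit is as follows.

| Exponent | Limit for demographic disparity |
|---|---|
| $\gamma<2/3$ | $[-1,1]$ |
| $2/3<\gamma<3/4$ | $[0.28,1]$ |
| $3/4<\gamma<1$ | $[0.6,1]$, the identified set |

To verify this, let $q,p$ now denote the two scalar probabilities. Second moments force $p=q$ and $\operatorname{Var}q=0.16$. Hence
$$t_{a1}\ge\mathbb E(2q-1)_+=\mathbb E|q-\tfrac12|\ge2\operatorname{Var}q=0.32 .$$
The law on $\{0,\frac12,1\}$ with weights $(0.32,0.36,0.32)$ attains this bound and also matches the third moments. Fourth moments force $(q-\frac12)^2=0.16$, which determines $G$.

Auxiliary records can also substitute for primary ones. If $\gamma_{\rm aux}>3/4$ and $\gamma_{\rm aux}+\gamma_{\rm pri}>1$, the matched moments determine the law of $q$ and $\mathbb E[p\mid q]$. Jensen's inequality then gives $[0.6,1]$ again.

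For comparison, consider a bound that fits bounded dual variables on one fold, treating labels symmetrically, and averages them on another. When $n=o(K)$, almost all held-out records lie in cells absent from the training fold, and those cells receive the same dual variables. Such a bound tends to $[-1,1]$ for every $\gamma<1$.

## 7. Extension to a Known Census

Now suppose the law of $(A,Z)$ is known and $n$ primary records are observed. An audit is valid if it covers $T(P)$ with probability $1-\beta$ for every $P$ with this census. Distinct census rows can serve as labels, so we drop label-blindness and compare audits on a neighborhood of $P$.

Fix any partition of the cells into $B$ strata. Let $\Gamma(P)$ be the joint law of $q_Z$, $p_Z$ and the indicator vector of the stratum. With $W_1$ denoting Wasserstein distance, put
$$\mathcal N_\varepsilon(P)=\{P'\text{ with the same census}:W_1(\Gamma(P'),\Gamma(P))\le\varepsilon\}.$$
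By Lemma 1, every member has an identified set within Hausdorff distance $2\varepsilon$ of $\mathcal T(P)$.

For a sample size $m\ge1$, define the *order* of a cell of mass $\pi$ by
$$r_m(\pi)=\min\Big\{r\ge1:\frac{m(m\pi)^r}{(r+1)!}\le\frac\beta2\Big\}.$$

**Algorithm 2** (parameters $m,\varepsilon,R,\pi_0,\delta$).

1. Make each cell with $\pi_z>\pi_0$ its own group $g$, with $r_g=1$. Group the other cells by stratum, by a fixed finite partition of the values of $q_z$ into sets of diameter at most $\varepsilon/20$, and by $r_g=\min(r_m(\pi_z),R)$.
2. Draw a primary Poisson sample at rate $k=n/2$, with outcome counts $X_z$. If the records run out, return all probability tables. For $x\in\mathbb N^{\mathcal O}$ with $1\le|x|\le r_g$, compute
$$\hat M_{g,x}=\sum_{z\in g}\pi_z\frac{(X_z)_x}{(k\pi_z)^{|x|}} .$$
3. Return all tables $T(Q)$ such that $Q$ has the given census and every $M_{g,x}(Q)=\sum_{z\in g}\pi_z\,p_z(Q)^x$ is within $\delta$ of $\hat M_{g,x}$.

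**Theorem 3.** For $\varepsilon\in(0,1)$ there are $R,\pi_0,\delta,C_\varepsilon$, depending only on $\varepsilon,B,D,\beta$, such that the following holds for every census, every $P$ with that census, and all $n\ge C_\varepsilon m$. With probability at least $1-\beta$:

(i) the output of Algorithm 2 contains $\mathcal T(P)$;

(ii) for every $t$ in the output and every valid audit with $m$ records, there is $P'\in\mathcal N_\varepsilon(P)$ under which that audit comes within $\varepsilon$ of $t$ with probability at least $1-2\beta$.

In this sense, cells of mass $\pi$ reveal the first $r_m(\pi)$ moments of their outcome rates and nothing further. For $\pi=1/K$ and $m\approx K^\gamma$ with $\gamma<1$, this number is eventually $\lfloor1/(1-\gamma)\rfloor$, provided $1/(1-\gamma)$ is not an integer.

## 8. Conclusion

The identified set leaves out the ambiguity caused by sparse proxy cells. The irrefutable set includes it, and one linear program attains this benchmark at every population, up to a constant factor in sample size and a vanishing tolerance.

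The constants are large and have not been optimized. The tolerance in Theorem 1 vanishes slowly, and only when $\rho=o(\sqrt{\log n})$. For more unbalanced datasets we have treated equal cells and a known census. We do not know whether a polynomially small tolerance is possible at constant cost, or how best to exploit the product structure of surname and location.

## Appendix A. Omitted Proofs

We use three facts.

**(F1)** If $N\ge0$ has mean $a>0$, then $\mathbb E(\sqrt N-\sqrt a)^2\le\operatorname{Var}(N)/a$.

**(F2)** Products of Poisson laws with summable means $(\ell_x)$ and $(\ell'_x)$ are within total variation distance $H$, where $H^2=\sum_x(\sqrt{\ell_x}-\sqrt{\ell'_x})^2$. Indeed, their Hellinger affinity is $e^{-H^2/2}$.

**(F3)** (Roos 1999, Theorem 1.) Consider independent random vectors indexed by $z$, equal to the unit vector $e_x$ with probability $p_{z,x}$ and to zero otherwise. Put $\ell_x=\sum_zp_{z,x}$. The total variation distance between the law of their sum and $\bigotimes_x\operatorname{Poi}(\ell_x)$ is at most
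$$8.8\sum_{x:\ell_x>0}\sum_z\frac{p_{z,x}^2}{\ell_x}\le8.8\sum_x\sup_zp_{z,x}.$$
The latter bound extends by truncation to countably many $z$ and $x$ when $\sum_x\ell_x<\infty$.

### A.1. Proof of Lemma 2

The weight $w$ is chosen so that
$$w(u)\operatorname{Poi}(x;\theta\lambda(u))=\theta^{|x|}\operatorname{Poi}(x;\lambda(u)).\tag{1}$$

**Step I: reveal the common part.** In both experiments, mark each cell $z\notin S$ independently with probability $w_z=w(u_z)$. Marked cells are deleted in $u^*$ and retained in $P$. Let $V_z$ be the count vector of $z$ if $z$ is unmarked, and zero if it is marked. The family $V$ has the same law in both experiments. Note that $V$ does not distinguish a marked cell from an unmarked cell with no records.

In each experiment, the profile is the profile of $V$ plus a remainder. It suffices to bound the expected distance between the two laws of the remainder given $V$.

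Under $u^*$, the remainder comes from the new cells. By (1) and Poisson marking, it is independent of $V$ and has independent Poisson coordinates with means $\theta^{|x|}F_x(\nu)$.

**Step II: Poisson approximation under $P$.** Write $\lambda_z=\lambda(u_z)$ and $a_z=\Pr(V_z=0)\ge e^{-\theta|\lambda_z|}$. Given $V$, the cells $z\notin S$ with $V_z=0$ contribute independently to the remainder. Cell $z$ contributes $e_x$ with probability
$$p_{z,x}=\frac{w_z\operatorname{Poi}(x;\theta\lambda_z)}{a_z}\le\Big(\frac\theta{1-\theta}\Big)^{|x|}\operatorname{Poi}(x;(1-\theta)\lambda_z)\le(2\theta)^{|x|}.$$
Also $\sum_{x\ne0}(2\theta)^{|x|}\le\sum_{r\ge1}(2D\theta)^r\le4D\theta$. By (F3), the remainder is within $36D\theta$ of a product of Poisson laws with means
$$\ell_x(V)=\sum_{z\notin S}\mathbb 1\{V_z=0\}\,p_{z,x}.$$

**Step III: compare the means.** By (1), $\mathbb E\ell_x(V)=\theta^{|x|}F_x(\nu_0)$, which is summable in $x$. Independence gives
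$$\operatorname{Var}\ell_x(V)\le\sum_{z\notin S}a_zp_{z,x}^2\le(2\theta)^{|x|}\,\mathbb E\ell_x(V).$$
By (F1), (F2) and Jensen's inequality, replacing every $\ell_x(V)$ by its mean costs at most $\sqrt{4D\theta}$ in expected total variation. By (F2), replacing $F_x(\nu_0)$ by $F_x(\nu)$ costs at most the second term in the lemma. Finally, $36D\theta+2\sqrt{D\theta}\le20\sqrt{D\theta}$. ∎

### A.2. A deconvolution lemma

For a signed measure $\sigma$, let $\|\sigma\|=\sup\int f\,d\sigma$, where the supremum is over 1-Lipschitz functions $f$ on $\mathbb R_+^D$ with $f(0)=0$.

**Lemma 4.** Use the parameters of Section 5, with $k$ large, and let $w$ be as in Lemma 2. Suppose $\nu$ and $\nu_0$ are supported on $\{0<|\lambda|\le4L\}$, each integrates $|\lambda|$ to at most $k$, and
$$\big|\sqrt{F_x(\nu)}-\sqrt{F_x(\nu_0)}\big|\le3b_x\qquad(1\le|x|\le9L).\tag{2}$$
Then $\|(1-w)(\nu-\nu_0)\|\le C\rho/\sqrt L$.

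*Proof.* Put $J=9L$.

**Step I: moments.** Each $F_x$ is at most $k$, so (2) gives
$$\sum_{1\le|x|\le J}|F_x(\nu)-F_x(\nu_0)|\le6\sqrt k\sum_{1\le |x|\le J}b_x\le Ck^{2/3}.$$
We have $\lambda^\alpha=\sum_x(x)_\alpha\operatorname{Poi}(x;\lambda)$. For $1\le|\alpha|\le L$ and $|\lambda|\le4L$, the terms with $|x|>J$ sum to
$$\lambda^\alpha\Pr\big(\operatorname{Poi}(|\lambda|)>J-|\alpha|\big)\le\lambda^\alpha e^{4L(e-1)-8L}\le\lambda^\alpha/k .$$
This integrates to at most $J^{|\alpha|}$ under either measure. In the other terms, $(x)_\alpha\le J^{|\alpha|}$. Hence
$$\Big|\int(\lambda/J)^\alpha\,d(\nu-\nu_0)\Big|\le Ck^{2/3}\qquad(1\le|\alpha|\le L).\tag{3}$$

**Step II: rescale the test function.** Let $f$ be admissible in the norm. The function $\tilde f=(k/\rho)\,f\circ\lambda^{-1}$ is 1-Lipschitz and vanishes at zero. Put
$$\chi(s)=\frac{1-e^{-(1-\theta)s}}s,\qquad\psi(\lambda)=\chi(|\lambda|)\tilde f(\lambda).$$
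Then $(1-w)f=(\rho/k)|\lambda|\psi(\lambda)$.

We have $s|\chi'(s)|\le\chi(s)\le\min(1,1/s)$. Thus $|\psi|\le1$, and the local Lipschitz constant of $\psi$ is at most $4/(1+|\lambda|)$. It follows that
$$|\psi(\lambda')-\psi(\lambda)|\le\frac{8|\lambda'-\lambda|}{1+|\lambda|}.\tag{4}$$
Indeed, integrate along the segment if $|\lambda'-\lambda|\le(1+|\lambda|)/2$, and use $|\psi|\le1$ otherwise.

**Step III: approximate by a polynomial.** Let $R=\lfloor L/(20D)\rfloor\ge1$. The Jackson kernel provides an even trigonometric polynomial of degree at most $R$ that is a probability density on the circle with second moment at most $C/R^2$ (DeVore and Lorentz 1993, Chapter 7). Draw $\zeta_1,\dots,\zeta_D$ independently from it. For $\lambda_i=J(1-\cos\phi_i)/2$, define
$$\lambda'_i=J(1-\cos(\phi_i+\zeta_i))/2,\qquad \Psi(\lambda)=\mathbb E\psi(\lambda').$$
Taylor's theorem gives $|\lambda_i'-\lambda_i|\le\sqrt{J\lambda_i}\,|\zeta_i|+J\zeta_i^2/4$. By (4), on $[0,J]^D$,
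$$|\Psi-\psi|\le C\,\frac{\sqrt{J|\lambda|}/R+J/R^2}{1+|\lambda|}\le\frac C{\sqrt L}.\tag{5}$$

As a function of $\phi$, $\Psi$ is a trigonometric polynomial that is even in each variable and bounded by one. It is therefore a combination of the products $\prod_i\cos(\alpha_i\phi_i)$, $\alpha_i\le R$, with coefficients at most $2^D$ in absolute value.

Now $\cos(r\phi_i)=T_r(1-2\lambda_i/J)$, where $T_r$ is the Chebyshev polynomial. Its coefficients in $\lambda_i/J$ alternate in sign, so their absolute values sum to $T_r(3)\le6^r$. Hence $\Psi$ is a polynomial in $\lambda/J$ whose absolute coefficients sum to at most
$$(2(R+1)6^R)^D\le24^{RD}\le Ck^{0.16}.$$
The polynomial $|\lambda|\Psi$ has no constant term and has degree at most $RD+1\le L$. Combining (3) and (5),
$$\frac1k\Big|\int|\lambda|\psi\,d(\nu-\nu_0)\Big|\le CJk^{0.16+2/3-1}+\frac C{\sqrt L}\le\frac C{\sqrt L}.\qquad∎$$

### A.3. Proof of Theorem 1

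**Step I: a good event.** Regard the datasets as initial segments of infinite i.i.d. sequences. Let $\mathcal E$ be the event that:

(a) the records do not run out;

(b) $k\pi_z\le4L$ for every $z\notin S$;

(c) $\sum_{z\in S}|\hat u_z-u_z|\le\eta$;

(d) $|\sqrt{\Phi_x}-\sqrt{F_x(\nu_0)}|\le b_x$ for all $x\neq0$.

The probability that (a) fails tends to zero with $1/n_0$. At most $k$ cells have $k\pi_z>4L$, and each is left out of $S$ with probability at most $e^{L-4L(1-1/e)}\le k^{-3/2}$. So (b) fails with probability at most $k^{-1/2}$.

Condition on $S$. By Cauchy–Schwarz, the sum in (c) has mean at most $\sqrt{2D\rho|S|/k}$, so (c) fails with probability at most $\beta/4$. Each $\Phi_x$ is a sum of independent indicators with total mean $F_x(\nu_0)$. By (F1), (d) fails with probability at most $\sum_{x\neq0}b_x^{-2}\le\beta/4$. Thus $\Pr(\mathcal E)\ge1-3\beta/4$ for large $n_0$.

Fix data in $\mathcal E$. Then $|S|\le n/L$, so $\eta\le C\sqrt{\rho/L}$.

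**Step II: coverage.** Let $t=\sum_zy_z$ with $y_z\in\Pi(u_z)$. Keep $y_z$ for $z\in S$. For $z\notin S$, write $y_z=\pi_zv_z$. By (b), we can round $\pi_z$ up to a grid value $\pi'_z$. Round $v_z$ to a net point $v_z'$, and add weight $\pi_z/\pi'_z$ to $\pi'_zv'_z\in\mathcal G$. Total mass is preserved, and the total table moves by at most $1/M\le1/k$.

If $x_i\ge1$, then
$$\frac{\operatorname{Poi}(x;\pi\lambda(\bar v))}\pi=\frac{\lambda_i(\bar v)}{x_i}\operatorname{Poi}(x-e_i;\pi\lambda(\bar v)).$$
Poisson probabilities are 1-Lipschitz in the mean vector, so rounding changes this expression by at most $(k+2k^2)/M\le1$. Summing with weights $\pi_z$ gives $|F_x(\nu)-F_x(\nu_0)|\le1$. Since $b_x\ge1$, (c) and (d) show that $t\in\hat{\mathcal T}$.

**Step III: an indistinguishable population.** Now take any $t\in\hat{\mathcal T}$, with its witnesses $(y_z)$ and $\nu$. By (b) and (d), the measures $\nu$ and $\nu_0$ satisfy the hypotheses of Lemma 4. Construct $u^*$ as in Lemma 2. Using (2) and $\sum_xF_x\le k$,
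$$\sum_{x\neq0}\theta^{|x|}\big(\sqrt{F_x(\nu)}-\sqrt{F_x(\nu_0)}\big)^2\le9\sum_{x\neq0}\theta^{|x|}b_x^2+2k\theta^{9L}\le C\theta .$$
Fix $\theta$, depending only on $D$ and $\beta$, so that the bound in Lemma 2 is at most $\beta/2$. With $c=\theta/6$ and large $n_0$, condition (b) of Lemma 3 holds at the rates $\theta k_i$.

**Step IV: this population resembles the witness.** Let $\mu$ be the counting measure of the cells of $u^*$ other than those in $S$. Its mean is $\bar\mu=(1-w)\nu_0+w\nu$. For every Borel set $E$ bounded away from zero, $\operatorname{Var}\mu(E)\le\bar\mu(E)$. All points satisfy $|u|\le a:=8L/k$, and $\int|u|\,d\bar\mu\le4$.

Cut each shell $a2^{-i-1}<|u|\le a2^{-i}$ into at most $CL^D$ pieces $E$ of diameter at most $a_E/L$, where $a_E=a2^{-i}$. Replacing a test function by one of its values on each piece gives
$$\|\mu-\bar\mu\|\le\frac2L\int|u|\,d(\mu+\bar\mu)+\sum_Ea_E|\mu(E)-\bar\mu(E)| .$$
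The last sum has expectation at most
$$\Big(\sum_Ea_E\Big)^{1/2}\Big(\sum_Ea_E\bar\mu(E)\Big)^{1/2}\le C\sqrt{aL^D}\le C/L.$$
Since $\bar\mu-\nu=(1-w)(\nu_0-\nu)$, Lemma 4 yields
$$\mathbb E\|\mu-\nu\|\le C\rho/\sqrt L.\tag{6}$$

**Step V: this population nearly admits $t$.** For an array $\varphi$ with $\|\varphi\|_\infty\le1$, let $h(u)=\max_{y\in\Pi(u)}\langle\varphi,y\rangle$. By Lemma 1, $h$ is 2-Lipschitz on $\mathcal U$, and $h(0)=0$. It extends to $\mathbb R^D_+$ with the same constant. Since $\sum_{z\in S}|\bar y_z-u_z|\le2\eta$,
$$\langle\varphi,t\rangle\le\frac1k+\sum_{z\in S}h(\bar y_z)+\int h\,d\nu\le\frac1k+4\eta+2\|\mu-\nu\|+\Big[\sum_{z\in S}h(u_z)+\int h\,d\mu\Big].$$
The bracket is the support function of $\mathcal T(u^*)$ at $\varphi$. As this holds for every $\varphi$,
$$\operatorname{dist}(t,\mathcal T(u^*))\le1/k+4\eta+2\|\mu-\nu\|.$$
By (6) and Markov's inequality, condition (a) of Lemma 3 holds with $\varepsilon=C\rho/\sqrt{\log n}$. Hence $t\in\mathcal I_m^{\varepsilon_n}(P)$. ∎

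### A.4. Proof of Theorem 2

Write $x\in\Lambda$ when $x=(\alpha,\alpha')$ has $(|\alpha|,|\alpha'|)\in\Lambda$.

**Part (i).** By compactness, it suffices to treat one $t=\mathbb EV\in\mathcal T^\Lambda(G)$. We apply Lemmas 2 and 3 with $S=\emptyset$ and rates $k_i=2n_i/\theta$, where $\theta$ is fixed and $20\sqrt{D\theta}\le\beta/4$. On all cells used below, $w\to1$ uniformly. The cells retained from $P_K$ therefore have vanishing total mass in probability.

Suppose first that $\max_i\gamma_i>2/3$. Take $\nu=K\cdot\operatorname{Law}(\bar V/K)$. Then $F_x(\nu)=F_x(\nu_0)$ for $x\in\Lambda$. For either measure,
$$\sum_{x\notin\Lambda}F_x\le\sum_{(i,j)\notin\Lambda}\frac{K(k_{\rm aux}/K)^i(k_{\rm pri}/K)^j}{i!\,j!}\to0$$
by dominated convergence. The new cells are the margins of $\operatorname{Poi}(wK)$ independent copies of $V/K$, whose sum tends to $t$ in probability. Lemma 3 applies.

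Suppose next that $\gamma=\max_i\gamma_i<2/3$. Extra records can be discarded, so we may raise both sample sizes to $\lfloor K^\gamma\rfloor$. Fix $0<\sigma<\min(1,\varepsilon/4)$, let $U\sim G$, and take
$$\nu=\sigma^2K\cdot\operatorname{Law}\big(U/(\sigma K)\big)+(1-\sigma)K^2\cdot\operatorname{Law}(\bar V/K^2).$$
The integrals of $\lambda^x$ under $\nu$ and $\nu_0$ agree for $|x|=1$ and differ by $O(k^2/K^2)$ for $|x|=2$. Inserting the factor $e^{-|\lambda|}$ changes them by $O(k^{|x|+1}/K^{|x|})$. We bound the sum in Lemma 2 by degree:

- For $|x|=1$, both values of $F_x$ vanish or both have order $k$. The contribution is $O((k^2/K)^2/k)=O(k^3/K^2)$.
- For $|x|=2$, it is at most $|F_x(\nu)-F_x(\nu_0)|=O(k^3/K^2)$.
- The terms with $|x|\ge3$ total at most $\int|\lambda|^3\,d(\nu+\nu_0)=O(k^3/K^2)$.

All three tend to zero. The new cells admit tables whose sum converges in probability to $\sigma t_0+(1-\sigma)t$ for some probability table $t_0$. This limit is within $2\sigma<\varepsilon/2$ of $t$, and Lemma 3 applies again.

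**Part (ii).** Return to the rates of Algorithm 1. We have $\Pr(S\ne\emptyset)\le K(k/K)^{L+1}\to0$, so $\mathcal E\cap\{S=\emptyset\}$ eventually has probability at least $1-\beta$. Take any sequence of data in this event and any $t_K\in\hat{\mathcal T}$, with weights $g_y$. It suffices to show that every limit point of $t_K$ lies in $\mathcal T^\Lambda(G)$.

Define a measure on pairs $(\kappa,v)$ by
$$\omega_K=\sum_yg_y|y|e^{-k|y|}\,\delta_{(K|y|,\;y/|y|)}.$$
For $0\neq x=(\alpha,\alpha')\in\Lambda$, the number $N_x=K(k_{\rm aux}/K)^{|\alpha|}(k_{\rm pri}/K)^{|\alpha'|}/x!$ tends to infinity. Dividing (2) by $\sqrt{N_x}$ gives
$$\frac{F_x(\nu)}{N_x}=\int\kappa^{|x|-1}\bar v^x\,d\omega_K\to\int u^x\,dG.\tag{7}$$
The cases $|x|=1$ show that the mass of $\omega_K$ tends to one. Since $\sum_yg_y|y|\le1$, we get $t_K-\int v\,d\omega_K\to0$. This finishes the case $\max_i\gamma_i<2/3$.

Otherwise, let $r\ge3$ be the largest total degree in $\Lambda$. All monomials of degree at most $r$ in the coordinates of the larger dataset belong to $\Lambda$. Summing (7) over them with multinomial coefficients gives $\int\kappa^i\,d\omega_K\to1$ for $0\le i\le r-1$.

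In particular $\int(\kappa-1)^2\,d\omega_K\to0$. The identity $|\kappa^i-1|=(\kappa^i-1)+2(1-\kappa^i)_+$ then gives $\int|\kappa^i-1|\,d\omega_K\to0$ for $i\le r-1$. The factor $\kappa^{|x|-1}$ may therefore be removed from (7). Any weak limit of the $v$-marginals of $\omega_K$ is the law of an admissible $V$, whose mean is the corresponding limit of $t_K$. ∎

### A.5. Proof of Theorem 3

Put $\varepsilon'=\varepsilon/20$. The laws on the outcome simplex form a compact set under $W_1$, and their moments are continuous and determine them. Passing to convergent subsequences shows that we can choose $R$, and then $\delta_1>0$, such that:

- two laws with equal moments through order $R$ are within $\varepsilon'$ of each other;
- for $r\le R$, two laws whose moments through order $r$ differ by at most $\delta_1$ are respectively within $\varepsilon'$ of two laws whose moments through order $r$ are equal.

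We then choose $\pi_0$, $\delta$ and $C_\varepsilon$, in this order. The number of groups of cells with $\pi_z\le\pi_0$ is bounded independently of $\pi_0$, and there are at most $1/\pi_0$ other groups.

**Step I: coverage.** The statistic $\hat M_{g,x}$ is unbiased for $M_{g,x}(P)$. For a Poisson vector $X$ with total mean $s$ and $1\le|x|\le R$, we have $\operatorname{Var}(X)_x\le C_R(s^{|x|}+s^{2|x|-1})$. For $2\le|x|\le r_m(\pi_z)$, minimality of the order gives $m(m\pi_z)^{|x|-1}>\beta/2$. Hence, for $k\ge m$,
$$\operatorname{Var}\hat M_{g,x}\le C_R\sum_{z\in g}\pi_z\Big(\frac1{k(k\pi_z)^{|x|-1}}+\frac1k\Big)\le\frac{3C_Rm}{\beta k}.$$
For large $C_\varepsilon$, with probability at least $1-\beta$ the records suffice and every $\hat M_{g,x}$ is within $\delta$ of its mean. These means depend only on the margins of $P$, so (i) holds on this event.

**Step II: match moments.** On the same event, let $t=T(Q)$ be in the output. Then $|M_{g,x}(Q)-M_{g,x}(P)|\le2\delta$. Let $a_g$ be the mass of group $g$, and let $G_g(P)$ be the law of $p_Z(P)$ given $Z\in g$.

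We define two laws $H_g,H'_g$ for each group. If $g$ is a cell of mass above $\pi_0$, or $r_g=R$, or $a_g<2\delta/\delta_1$, set $H_g=H'_g=G_g(P)$. Otherwise, apply the second property above to $G_g(P)$ and $G_g(Q)$, with $r=r_g$. In all cases $H_g$ and $H'_g$ have equal moments through order $r_m(\pi_z)$ for every $z\in g$.

For small $\delta$,
$$\sum_ga_gW_1(H_g,G_g(P))\le\varepsilon',\qquad\sum_ga_gW_1(H'_g,G_g(Q))\le4\varepsilon'.\tag{8}$$
For the second inequality, each large cell contributes at most $2D\delta$, and each group with $a_g<2\delta/\delta_1$ contributes at most $4\delta/\delta_1$. Every other group contributes at most $3\varepsilon'a_g$.

**Step III: two priors with the given census.** Under the first prior, draw $p_z\sim H_g$ independently for $z\in g$, and let $P'$ be any joint law with these margins. Coupling within groups and using (8),
$$W_1(\Gamma(P'),\Gamma(P))\le2\varepsilon'+\sum_ga_gW_1(G_g(P'),H_g).$$
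Partition the outcome simplex into finitely many pieces of diameter at most $\varepsilon'$. The mass that a group of small cells assigns to one piece has variance at most $\pi_0$, and large cells are not random. For small $\pi_0$, the last sum is therefore at most $2\varepsilon'$ with probability at least $1-\beta/4$. On that event $P'\in\mathcal N_\varepsilon(P)$.

Under the second prior, do the following independently for each $z\in g$. Draw $z'\in g$ with probability proportional to $\pi_{z'}$, and couple $p_{z'}(Q)$ optimally with $p'\sim H'_g$. Use Lemma 1 to round $Q_{z'}/\pi_{z'}$ to a table $V_z$ with margins $(q_z,p')$. Set $P^*_z=\pi_zV_z$. By (8),
$$|\mathbb ET(P^*)-t|\le2(\varepsilon'+4\varepsilon')=\varepsilon/2 .$$
Each entry of $T(P^*)$ has variance at most $\pi_0$. For small $\pi_0$, $|T(P^*)-t|\le\varepsilon$ with probability at least $1-\beta/4$.

**Step IV: compare the experiments.** Condition on the cells of the competitor's $m$ records, which have the same law under both priors. Outcomes are independent across cells. In a cell with $i$ records, their law is determined by the moments of order $i$ of $H_g$ or $H_g'$. The two conditional laws thus agree unless some cell has more than $r_z=r_m(\pi_z)$ records. This has probability at most
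$$\sum_z\frac{(m\pi_z)^{r_z+1}}{(r_z+1)!}\le\frac\beta2\sum_z\pi_z=\frac\beta2 .$$
A valid audit comes within $\varepsilon$ of $t$ with probability at least $1-5\beta/4$ under the second prior, and hence at least $1-7\beta/4$ under the first. Removing the event $P'\notin\mathcal N_\varepsilon(P)$ leaves at least $1-2\beta$. Some $P'\in\mathcal N_\varepsilon(P)$ therefore satisfies (ii). ∎
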